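# Monotone deep networks need twice the width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic error bounds for deep residual networks have been obtained by making every layer monotone and using $2n$ neurons per layer to learn a map on $\mathbb{R}^n$. We ask how many of the $n$ spare neurons a monotone network can do without, and whether the answer can be read from the training data. We show that some monotone maps require more than $2n-52$ neurons, whatever the depth, the activation function and the size of the weights. For every fixed $n\ge 85$, it is PSPACE-hard to distinguish data that $n$ neurons memorize from data that $2n-85$ neurons cannot fit. Moreover, removing $85$ of the $2n$ neurons can raise the required depth from polynomial to exponential. The lower bounds also cover feedforward networks with nonnegative weights.

**Keywords:** Deep residual networks, monotone networks, minimum width, reconfiguration.

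## 1. Introduction

A monotone function is bounded between any two ordered points by its values at those points. Marchi et al. (2021) used this fact to bound the uniform error of a deep residual network in terms of its training error. Their model consists of a monotone network, which duplicates its input and so has width $2n$, and a linear skip connection whose norm enters the bound. Networks that are monotone by construction have also been studied for their own sake, with emphasis on depth and total size (Daniels and Velikova, 2010; Mikulincer and Reichman, 2022).

In this paper we ask whether the monotone network needs the second copy of its input. Results for unconstrained networks suggest that it does not. ReLU networks of width $n+1$ approximate all maps on $\mathbb{R}^n$ in $L^p$ (Park et al., 2021). Wide ReLU networks with one output can be narrowed almost to the input dimension at polynomial cost (Vardi et al., 2022). Over a finite alphabet, every map can be computed in place (Gadouleau and Riis, 2015). Larger lower bounds are known for feedforward networks in the uniform norm (Hwang, 2023; Chu and Weinkove, 2026), but they are topological, and obstructions that rely on invertibility do not transfer directly to residual layers (Zhou et al., 2026). The closest order-preserving result known to us is linear: $n-1$ additional states suffice to implement any $n\times n$ stochastic matrix, to arbitrary accuracy, by a master equation (Owen et al., 2019).

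We prove three results.

1. The minimum width for approximating monotone maps on $\mathbb{R}^n$ is $2n-O(1)$, even in $L^1$ (Theorem 9).
2. It is PSPACE-hard to distinguish data that need no spare neurons from data that need almost all of them (Theorem 10).
3. Even when no spare neurons are needed, giving up a constant number of them can cost exponential depth (Theorem 11).

We assume nothing about step sizes, so a layer may reverse orientation or fail to be injective. The results on data sets persist when a skip connection of bounded norm is added, but not when its norm is unrestricted.

Two ideas are borrowed. The conflicts between incomparable pairs used below come from the dimension theory of posets (Felsner and Trotter, 2000). The factor two is modeled on set cover reconfiguration, where a budget below twice the size of a cover leaves some variables with a single label (Karthik and Manurangsi, 2023; Hirahara and Ohsaka, 2024). In that problem, sets from a prescribed list are exchanged one at a time. A network chooses its own real-valued features and changes all of them at once, and controlling this is the main step of our proof.

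## 2. Monotone networks and memorization

This section introduces the networks, shows that $2n$ neurons suffice, and recalls the combinatorial problem behind the lower bounds.

### 2.1. Residual networks with constrained weights

We write $x\preceq x'$ when $x_i\le x'_i$ for all $i$, and call a map *monotone* if it preserves $\preceq$. Consider the layers

$$z(k+1)=z(k)+s(k)\Sigma(W(k)z(k)+b(k)),\qquad z(k)\in\mathbb{R}^N, \tag{1}$$

where $s(k)$ is a scalar and $\Sigma$ applies the activation function $\sigma$ to each coordinate.

**Assumption 1** *The function $\sigma$ is nondecreasing, Lipschitz with constant $\overline{D\sigma}$, and not affine.*

This assumption holds throughout and is weaker than the one in (Marchi et al., 2021). That paper imposes on every layer the constraints

$$sW_{ij}\ge 0\quad(i\ne j),\qquad 1+sW_{ii}\overline{D\sigma}\ge 0. \tag{2}$$

A *monotone residual network* of width $N$ is a map $\beta\circ Z\circ\alpha$, where $Z$ is a composition of layers (1) satisfying (2), and $\alpha:\mathbb{R}^n\to\mathbb{R}^N$ and $\beta:\mathbb{R}^N\to\mathbb{R}^n$ are linear with nonnegative entries. Our lower bounds hold for a larger class.

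**Definition 1 (Additive monotone network)** *A layer is additive monotone if each of its components has the form*

$$z\mapsto \Phi\Big(z_j,\ \sum_k\psi_k(z_k)\Big), \tag{3}$$

*with $\Phi:\mathbb{R}^2\to\mathbb{R}$ and all $\psi_k:\mathbb{R}\to\mathbb{R}$ monotone. The index $j$ and these functions may depend on the component, and continuity is not required. An additive monotone network of depth $L$ is a composition of $L$ such layers that maps $\mathbb{R}^n$ to $\mathbb{R}^n$. Its width is the largest dimension that occurs.*

Feedforward networks with nonnegative weights and nondecreasing activations belong to this class, and so do monotone residual networks. Indeed, the $i$-th component of (1) is $\Phi(z_i,\sum_{k\ne i}|W_{ik}|z_k)$ with

$$\Phi(y,y')=y+s\,\sigma\big(W_{ii}y+\operatorname{sign}(s)y'+b_i\big),$$

and (2) makes $\Phi$ monotone.

### 2.2. Memorization with $2n$ neurons

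A *data set* is a pair of matrices $X^{\rm init},X^{\rm fin}\in\mathbb{R}^{n\times d}$, each row of which has distinct entries. Their columns are the $d$ samples and their labels. The data set is *monotone* if $X^{\rm init}_{\bullet p}\preceq X^{\rm init}_{\bullet p'}$ implies $X^{\rm fin}_{\bullet p}\preceq X^{\rm fin}_{\bullet p'}$. The *training error* of a network $\phi$ is $\max_p\|\phi(X^{\rm init}_{\bullet p})-X^{\rm fin}_{\bullet p}\|_\infty$, and $\phi$ *memorizes* the data if this error is zero.

**Lemma 2** *Let $X,Y\in\mathbb{R}^{N\times d}$ form a monotone data set and differ only in row $i$. Then some composition of layers (1) satisfying (2) maps $X$ to $Y$. For the ReLU, $O(d^3)$ layers suffice.*

**Proof** Let $\tau=\sigma-\sigma(0)$. Take a layer whose only nonzero weights are $s$, $W_{ij}=\lambda$ and $b_i=\gamma$, and follow it by the layer with weights $(-s,0,0)$. The result is the *move*

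$$z_i\mapsto z_i+s\,\tau(\lambda z_j+\gamma),$$

which fixes the other coordinates. It satisfies (2) if $j\ne i$ and $s\lambda\ge0$, or if $j=i$ and $1+s\lambda\overline{D\sigma}\ge0$.

We first show that moves with $j=i$ can replace row $i$ by any row whose entries are in the same order. Fix $y^0\in\mathbb{R}^d$ with distinct entries. Since $\tau$ is continuous and not a polynomial, the functions $\tau(\lambda\,\cdot+\gamma)$ span a dense subspace of the continuous functions on any compact interval (Leshno et al., 1993). Hence $d$ of them, applied entrywise to $y^0$, give a basis of $\mathbb{R}^d$.

The corresponding $d$ moves, with small steps $s=(s_1,\dots,s_d)$, send a row $y$ to $y+V(y,s)s$, where $V$ is continuous and $V(y^0,0)$ is invertible. If $y$ and $y'$ are close enough to $y^0$, the map $s\mapsto V(y,s)^{-1}(y'-y)$ sends a small closed ball into itself and so has a fixed point. Thus any two rows near $y^0$ are reachable from each other. The rows with a given order form a connected set, which proves the claim. For the ReLU, $d$ moves suffice: set the gaps from left to right using $z_i\mapsto z_i+s\max\{z_i+\gamma,0\}$ with $s>-1$, and then translate.

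It remains to sort row $i$. While its order differs from that in $Y$, there are consecutive samples $p$ below $p'$ with $Y_{ip}>Y_{ip'}$. We only ever exchange such pairs, so this pair has not been exchanged yet and $X_{ip}<X_{ip'}$. Monotonicity of the data then gives $j\ne i$ with $X_{jp}>X_{jp'}$. Choose $\lambda>0$ and $\gamma$ such that $\tau(\lambda X_{jp}+\gamma)>\tau(\lambda X_{jp'}+\gamma)$. By the claim, we can make the gap between $p$ and $p'$ so small, and all other gaps so large, that the move with $s=1$ exchanges this pair and no other. After at most $\binom d2$ exchanges the order is correct, and one more use of the claim finishes the proof. ■

**Proposition 3** *Monotone residual networks of width $2n$ memorize every monotone data set in $\mathbb{R}^n$, with depth $O(nd^3)$ for the ReLU. They uniformly approximate every continuous monotone map $f:[0,1]^n\to\mathbb{R}^n$.*

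**Proof** Take $\alpha(x)=(x,x)$ and $\beta(x,x')=x$, and overwrite the first $n$ rows one at a time. The last $n$ rows retain $X^{\rm init}$, so Lemma 2 applies at each stage.

For the second statement, extend $f$ to $\mathbb{R}^n$ by clipping each coordinate of its argument to $[0,1]$. Choose samples in $[-1,2]^n$, with distinct entries in each row, so that every $x\in[0,1]^n$ satisfies $\underline x\preceq x\preceq\overline x$ for two samples at distance at most $\delta$. The labels $f(x)+\eta x$ give a monotone data set for all small $\eta>0$. A network $\phi$ memorizing it satisfies $f(\underline x)+\eta\underline x\preceq\phi(x)\preceq f(\overline x)+\eta\overline x$. Now let $\delta$ and $\eta$ tend to zero. ■

### 2.3. Reconfiguration of Boolean formulas

By a *formula* we mean a conjunction of clauses, each a disjunction of two or three literals.

**Definition 4 (Paths and walks)** *A path is a sequence of satisfying assignments in which, at each step, every clause has a literal that is true both before and after the step. A walk is a sequence of satisfying assignments in which this is required only of the clauses with two literals.*

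**Theorem 5 (Gopalan et al. (2009))** *Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether one can be turned into the other by changing one variable at a time while keeping the formula satisfied.*

If no clause contains a variable together with its negation, such a sequence of single changes is a path.

## 3. Main results

We turn a formula $F$ and two satisfying assignments $\xi^{\rm init},\xi^{\rm fin}$ into a data set. A path between the assignments will give a network of width $n$, and any network of width somewhat below $2n$ will give a walk. From now on $n\ge52$.

### 3.1. From formulas to data sets

The construction spreads $F$ over the coordinates in all possible ways. For every variable $y$ of $F$, every coordinate $v$, and all sets $S,T$ of two or three coordinates with $S\cap T=\{v\}$, introduce a new Boolean variable $[y,v,S,T]$. We call it a *switch* at $v$.

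A *placement* of a clause of $F$ assigns distinct coordinates $v_j$ to its literals $\ell_j$. The set $S$ of these coordinates is its *support*. For each $j$, choose a set $T_j$ of two or three coordinates with $S\cap T_j=\{v_j\}$, and replace $\ell_j$ by

$$[y,v_j,S,T_j]\ \text{ if }\ell_j=y,\qquad\qquad \neg[y,v_j,T_j,S]\ \text{ if }\ell_j=\neg y.$$

The resulting set of literals is a *test* of the placement, with support $S$. We use all tests of all placements, at most $n^9$ per clause.

A literal determines the support of any test containing it. Tests containing opposite literals of a switch at $v$ have supports that meet only in $v$. An assignment $\zeta$ of the switches is *admissible* if every test has a true literal. A satisfying assignment of $F$ is regarded as an admissible assignment by giving each switch the value of its variable.

Number the switches, and order the tests by the sum of the numbers of their switches, breaking ties arbitrarily. Each test $e$ contributes two samples, $\underline e$ and $\overline e$. For admissible $\zeta$, row $v$ of the matrix $X(\zeta)$ records the positions $1,\dots,d$ of the samples in the following list, where tests are taken in order within each group.

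1. First come the samples $\underline e$ of the tests whose support omits $v$.
2. Then comes one *block* for each switch at $v$, in numerical order. The block lists $\underline e$ for the tests containing the false literal of the switch. Next it lists the pair $\overline e,\underline e$, in this order, for each test containing the true literal. It ends with $\overline e$ for the tests containing the false literal.
3. Last come the samples $\overline e$ of the tests whose support omits $v$.

Thus $\underline e$ lies above $\overline e$ in row $v$ exactly when $e$ has a true literal at $v$. We say that two tests $e,e'$ *cross* if $\underline e\preceq\overline{e'}$ and $\underline{e'}\preceq\overline e$.

**Lemma 6** *Two tests cross if they have disjoint supports or contain opposite literals. Moreover, the relation $\preceq$ among the samples is the same for all admissible $\zeta$.*

**Proof** The two crossing inequalities hold in every row that one of the supports omits. If the tests contain opposite literals, with the true one in $e$, the only remaining row lists $\underline{e'},\overline e,\underline e,\overline{e'}$ in this order. This proves the first statement.

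The relative position of two samples in a row can depend on $\zeta$ only if they lie in the same block. There are three cases.

The two samples of one test are always incomparable, as is seen from a row with a true literal and a row outside the support.

If $e$ and $e'$ contain opposite literals, they always cross. Each support has a coordinate that the other omits, so $\underline e,\underline{e'}$ are always incomparable, and so are $\overline e,\overline{e'}$.

Finally, suppose that $e$ precedes $e'$ and that they share a literal, hence also their support. In each common block, $\underline e$ lies below $\underline{e'}$ and $\overline{e'}$, and $\overline e$ lies below $\overline{e'}$, whatever $\zeta$ is. Only the pair $\overline e,\underline{e'}$ remains. The two tests differ in some switch, so by the ordering of the tests there is a row in which the switch of $e'$ has the larger number. There $\overline e$ lies below $\underline{e'}$, while outside the support it lies above. These two samples are therefore always incomparable. ■

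By Lemma 6, the matrices $X^{\rm init}=X(\xi^{\rm init})$ and $X^{\rm fin}=X(\xi^{\rm fin})$ form a monotone data set. We call it the *associated data set*.

**Proposition 7** *If there is a path from $\xi^{\rm init}$ to $\xi^{\rm fin}$, then a monotone residual network of width $n$ memorizes the associated data set.*

**Proof** Carry out each step of the path by changing the switches one at a time. Every test has a literal that stays true during the step, so all intermediate assignments are admissible. Changing one switch changes at most one row of $X(\zeta)$, and it preserves $\preceq$ by Lemma 6. Hence Lemma 2 applies, and we take $\alpha$ and $\beta$ to be the identity. ■

### 3.2. From narrow networks to walks

We now prove the central result. With fewer than $2n$ neurons, some coordinates are served by at most one neuron, which must choose between a literal and its negation. We read an assignment from these choices and show that one layer cannot change it abruptly.

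**Proposition 8** *Let $c=52$ if all clauses of $F$ have two literals, and $c=85$ otherwise. Suppose that an additive monotone network of depth $L$ and width at most $2n-c$ has training error less than $1/2$ on the associated data set. Then there is a walk with $L$ steps from $\xi^{\rm init}$ to $\xi^{\rm fin}$.*

**Proof** For $0\le t\le L$, *state* $t$ consists of the neurons obtained after $t$ layers, viewed as monotone functions of the samples. A neuron $g$ *separates* a test $e$ if $g(\underline e)>g(\overline e)$.

The entries in each row of $X^{\rm fin}$ are distinct integers, so each output orders the samples as the corresponding row does. Hence every test is separated by some neuron of state $L$. Since the layers are monotone, the same holds in every state. No neuron separates two crossing tests, because this would give

$$g(\underline e)\le g(\overline{e'})<g(\underline{e'})\le g(\overline e)<g(\underline e).$$

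*Step 1: centers.* The *supports of* a neuron are the supports of the tests it separates. By Lemma 6, any two of them intersect. If some coordinate belongs to all of them, fix one such coordinate as the *center* of the neuron. Otherwise the neuron is *uncentered*. In states $0$ and $L$ we give neuron $v$ the center $v$.

We need two standard facts about intersecting families, applied to the supports of an uncentered neuron.

(a) *There are at most nine pairs of coordinates such that each support contains one of them.* Fix a support $S$ and, for each $v\in S$, a support $S_v$ that omits $v$. Every support contains some $v\in S$ and some $w\in S_v$.

(b) *At most three supports are pairs.* Intersecting pairs either form a triangle or share a coordinate $v$. In the second case their other elements all lie in one support that omits $v$.

In a given state, let $r_v$ be the number of neurons centered at $v$, and let $q$ be the number of uncentered neurons. Put

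$$u=\sum_v\max\{2-r_v,0\},\qquad h=q+\sum_v\max\{r_v-2,0\}.$$

The state has $2n-u+h$ neurons, so

$$u\ge h+c. \tag{4}$$

Also, at most $2|D|+h-q$ neurons are centered in any set $D$ of coordinates.

*Step 2: reading an assignment from a state.* A test is *held at* $v$ if a neuron centered at $v$ separates it. Consider a placement that puts the literal $\ell$ at $v$. It *asserts* $\ell$ at $v$ if, for every choice of the set $T$ at $v$, some test of the placement made with this choice is held at $v$.

The coordinate $v$ *refuses* $\ell$ if there is a set $H(v,\ell)$ of at most two coordinates, not containing $v$, that meets the support of every placement asserting $\ell$ at $v$. Let $R(\ell)$ be the set of coordinates that refuse $\ell$.

If $r_v=0$, then $v$ refuses every literal. If $r_v=1$, then $v$ refuses $y$ or $\neg y$ for each variable $y$. This is clear if no placement asserts $y$ at $v$. If one does, with support $S$, we can take $H(v,\neg y)=S\setminus\{v\}$. Otherwise some placement asserting $\neg y$ at $v$ would have a support $S'$ with $S\cap S'=\{v\}$. The single neuron centered at $v$ would then separate two tests containing opposite literals of $[y,v,S,S']$, and these tests cross.

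It follows that $|R(y)|+|R(\neg y)|\ge u$. We can therefore choose, for state $t$, an assignment $\xi_t$ such that

$$|R(\ell)|\ge u/2\quad\text{for every literal $\ell$ that is false under }\xi_t. \tag{5}$$

In state $0$, neuron $v$ separates only tests with a true literal at $v$, so every coordinate refuses every literal that is false under $\xi^{\rm init}$. We may thus take $\xi_0=\xi^{\rm init}$, and likewise $\xi_L=\xi^{\rm fin}$.

*Step 3: clauses with three literals.* Suppose that all literals $\ell_1,\ell_2,\ell_3$ of a clause are false under $\xi_t$. Choose $v_j\in R(\ell_j)$ independently and uniformly, and consider the following events:

- two of the $v_j$ coincide;
- $v_i\in H(v_j,\ell_j)$ for some $i\ne j$;
- $\{v_1,v_2,v_3\}$ contains one of the at most $9q$ pairs given by (a).

By (5), their probabilities are at most $6/u$, $24/u$ and $216q/u^2$. By (4) we have $u\ge c$ and $q/u^2\le(u-c)/u^2\le1/(4c)$. The three probabilities therefore sum to at most $84/c<1$.

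Take an outcome that avoids all three events. It defines a placement that does not assert $\ell_j$ at $v_j$ for any $j$. For each $j$, choose a set $T_j$ witnessing this. The resulting test is held nowhere, and by (a) no uncentered neuron separates it. This is impossible, so $\xi_t$ satisfies the clause.

*Step 4: what one layer can combine.* Consider an old state and a new state obtained from it by one additive monotone layer. Primes refer to the new state. Call a test *short* if its support is a pair.

Let $g$ be an old neuron that separates some short test. Among the short tests it separates, choose one maximizing $g(\underline e)$, with value $M_g$, and one minimizing $g(\overline e)$, with value $m_g<M_g$. Let $K_g$ be the union of their supports, so $|K_g|\le3$. A test whose support misses $K_g$ crosses both of them, and hence satisfies $g(\overline e)\ge M_g$ and $g(\underline e)\le m_g$.

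Now let $g'=\Phi\big(g_0,\sum_g\psi_g(g)\big)$ be a new neuron centered at $v$, and put $\mu_g=\psi_g(M_g)-\psi_g(m_g)\ge0$. For every short test $e$, the preceding paragraph gives

$$\psi_g(g(\underline e))-\psi_g(g(\overline e))\le\begin{cases}-\mu_g&\text{if the support of $e$ misses }K_g,\\ \phantom{-}\mu_g&\text{in any case.}\end{cases} \tag{6}$$

Let $\mathcal G$ be the set of old neurons for which $K_g$ is defined and omits $v$. Call a coordinate $w$ *heavy* for $g'$ if

$$\sum_{g\in\mathcal G,\ w\in K_g}\mu_g>\frac12\sum_{g\in\mathcal G}\mu_g.$$

Since $|K_g|\le3$, at most five coordinates are heavy for $g'$.

*Step 5: clauses with two literals.* Suppose that neither literal of a clause $\ell_1\vee\ell_2$ is true under both $\xi_t$ and $\xi_{t+1}$. After renaming the literals, $\ell_1$ is false in an old state and $\ell_2$ is false in a new state, related as in Step 4. If both are false at the same time, we use the identity layer.

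Let $a=|R(\ell_1)|$ and $a'=|R'(\ell_2)|$. By (4) and (5),

$$a,a'\ge c/2\ge26,\qquad h\le2a-c,\qquad h'\le2a'-c.$$

Discard a pair $(v,w)\in R(\ell_1)\times R'(\ell_2)$ in each of the following cases.

1. $v=w$, or $w\in H(v,\ell_1)$, or $v\in H'(w,\ell_2)$. This affects at most $2a+3a'$ pairs.
2. $\{v,w\}$ is a support of an uncentered neuron of either state. By (b), this affects at most $6q+6q'$ pairs.
3. $v\in K_g\setminus\{w\}$ for some old neuron $g$ centered at $w$. Since $w\in K_g$, this affects at most $2(2a'+h-q)$ pairs.
4. For some new neuron $g'$ centered at $v$, the coordinate $w$ is heavy or is the center of the first argument $g_0$ of $g'$. This affects at most $6(2a+h'-q')$ pairs.

The number of discarded pairs is at most

$$14a+7a'+6h+6h'\le26a+19a'-12c.$$

This is less than $aa'$, because the difference equals $(a-19)(a'-26)+12c-494>0$.

Take a remaining pair $(v,w)$, and place $\ell_1$ at $v$ and $\ell_2$ at $w$. By case 1, this placement does not assert $\ell_1$ at $v$ in the old state, nor $\ell_2$ at $w$ in the new state. Choosing the two witnessing sets $T$ gives a test $e$ with support $\{v,w\}$ that is not held at $v$ in the old state and is not held at $w$ in the new state.

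Some new neuron $g'$ separates $e$, and by case 2 it is centered at $v$. Likewise, every old neuron that separates $e$ is centered at $w$. By case 3 all these old neurons lie in $\mathcal G$, and by case 4 none of them is $g_0$. Since $\Phi$ is monotone, we must have

$$\sum_g\big[\psi_g(g(\underline e))-\psi_g(g(\overline e))\big]>0.$$

The terms with $g\notin\mathcal G$ are nonpositive. Applying (6) to the other terms shows that $w$ is heavy for $g'$, contrary to case 4.

Hence every clause with two literals keeps a true literal during each step. Together with Step 3, this shows that $\xi_0,\dots,\xi_L$ is a walk. ■

### 3.3. Width, complexity and depth

The three results follow by choosing the formula.

**Theorem 9** *Let $n\ge52$. There is a monotone data set with at most $2n^6$ samples on which every additive monotone network of width at most $2n-52$ has training error at least $1/2$. There is also a monotone Lipschitz map $f:[0,1]^n\to\mathbb{R}^n$ that is not an $L^1$ limit of such networks.*

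*In particular, the least width at which monotone residual networks approximate all continuous monotone maps, in $L^p$ for any $1\le p\le\infty$, lies between $2n-51$ and $2n$.*

**Proof** Let $F$ be the single clause $y\vee\neg y$, with $y$ false under $\xi^{\rm init}$ and true under $\xi^{\rm fin}$. There are at most $n^6$ tests. No walk changes the value of $y$, so Proposition 8 gives the first statement.

Put $x^i=X^{\rm init}_{\bullet i}/(d+1)\in(0,1)^n$ and define

$$f_j(x)=\max_i\Big(X^{\rm fin}_{ji}-d(d+1)\max_v\max\{x^i_v-x_v,0\}\Big).$$

This map is monotone and Lipschitz, and $f(x^i)=X^{\rm fin}_{\bullet i}$ because the data set is monotone. Suppose that networks of width at most $2n-52$ converge to $f$ in $L^1$. Then a subsequence converges almost everywhere. Each $x^i$ has points of convergence arbitrarily close to it, both above and below. By monotonicity of the networks and continuity of $f$, the subsequence converges to $f$ at every $x^i$. After rescaling the input, this contradicts the first statement. The upper bound is Proposition 3. ■

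One might still hope to recognize the data sets for which fewer neurons suffice. Training a given ReLU architecture is $\exists\mathbb{R}$-complete (Bertschinger et al., 2023). Here the depth is free, and even the following coarse distinction is PSPACE-hard.

**Theorem 10** *Fix $n\ge85$ and any $\sigma$ satisfying Assumption 1. Given a monotone data set with entries in $\{1,\dots,d\}$, it is PSPACE-hard to distinguish between the following cases:*

1. *a monotone residual network of width $n$ memorizes the data;*
2. *every additive monotone network of width at most $2n-85$ has training error at least $1/2$.*

**Proof** Take an instance $G$ of the problem in Theorem 5. Delete the clauses that contain a variable and its negation, and repeat literals so that each clause has exactly three. To obtain $F$, replace each clause $C=\ell_1\vee\ell_2\vee\ell_3$ by the four clauses

$$y_{C,1}\vee y_{C,2}\vee y_{C,3},\qquad \neg y_{C,j}\vee\ell_j\quad(j=1,2,3),$$

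where the $y_{C,j}$ are new variables. Extend every satisfying assignment of $G$ by giving $y_{C,j}$ the value of $\ell_j$. The data set associated with $F$ and the two extended assignments can be computed in polynomial time.

Suppose that the given assignments of $G$ are connected. Replace each change of one variable by three steps. First turn off those $y_{C,j}$ whose literal is about to become false, then change the variable, and finally turn on those $y_{C,j}$ whose literal has become true. Each clause of $G$ has a literal that stays true, so this is a path for $F$. Proposition 7 gives case 1.

Conversely, if case 2 fails, Proposition 8 gives a walk for $F$. Before each step, every clause $C$ has a true $y_{C,j}$. The clause $\neg y_{C,j}\vee\ell_j$ then forces $\ell_j$ to be true both before and after the step. The variables of $G$ can therefore be changed one at a time, and the given assignments are connected. ■

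Consider the least width $N\ge n$ at which a monotone residual network memorizes a given monotone data set. By Proposition 3, the answer $2n$ is always within a factor two of it. Taking $n$ large in Theorem 10 shows that no polynomial-time algorithm achieves a smaller constant factor unless $\mathrm{P}=\mathrm{PSPACE}$.

**Theorem 11** *For all $n\ge85$ and $k\ge1$, there is a monotone data set with $d\le16n^9k$ samples such that:*

1. *a monotone residual network of width $n$ memorizes it;*
2. *a monotone residual ReLU network of width $2n$ and depth $O(nd^3)$ memorizes it;*
3. *every additive monotone network of width at most $2n-85$ with training error less than $1/2$ has depth at least $2^k$.*

**Proof** Use variables $y_{i,j}$ with $1\le i\le k$ and $1\le j\le6$, and the clauses $y_{i,j}\vee\neg y_{i,j+1}$ for $j\le5$. These clauses make the $i$-th group of variables a unary counter with value $\nu_i\in\{0,\dots,6\}$. In a walk, they also prevent any counter from changing by more than one in a step. For $i\ge2$, add the clauses

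$$\neg y_{i,1}\vee y_{i,2}\vee\neg y_{i-1,1},\qquad \neg y_{i,3}\vee y_{i,4}\vee y_{i-1,6},\qquad \neg y_{i,5}\vee y_{i,6}\vee\neg y_{i-1,1}.$$

They say that $\nu_{i-1}=0$ when $\nu_i\in\{1,5\}$, and that $\nu_{i-1}=6$ when $\nu_i=3$. There are at most $8k$ clauses. Let $\xi^{\rm init}$ and $\xi^{\rm fin}$ have counter values $(0,\dots,0,0)$ and $(0,\dots,0,6)$.

For $k=1$, raising the counter one unit at a time gives a path. For $k\ge2$, raise $\nu_k$ to $2$, follow the path for $k-1$ counters, raise $\nu_k$ to $4$, follow that path backwards, and raise $\nu_k$ to $6$. Propositions 7 and 3 give the first two statements.

A walk that moves $\nu_i$ from one of the values $0$ and $6$ to the other passes through $1,3,5$ in this order or its reverse. It therefore moves $\nu_{i-1}$ from $0$ to $6$ and back. By induction, every walk from $\xi^{\rm init}$ to $\xi^{\rm fin}$ has at least $2^k$ steps, and Proposition 8 gives the third statement. ■

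We close with the role of the skip connection. The full model in (Marchi et al., 2021) is $\phi(x)+Ax$ with $\phi$ monotone, and its error bound grows with $\|A\|$. Suppose that $A$ is restricted to $\|A\|_\infty\le\rho$ for a fixed integer $\rho$, and multiply all labels by $1+2\rho d$. If the full model has training error below $1/2$, then $\phi/(1+2\rho d)$ has error below $1/2$ on the original labels. Our statements about data sets therefore persist, with rescaled labels, under any such restriction.

Some restriction is necessary. For large $\lambda$, the rows of $X^{\rm fin}+\lambda X^{\rm init}$ are ordered like those of $X^{\rm init}$. By Lemma 2, width $n$ with $A=-\lambda I$ then memorizes any data set.

## 4. Conclusions

Duplicating the input is optimal for monotone networks up to an additive constant. Narrower networks miss some monotone maps, need exponential depth for some data that they can fit, and succeed on a family of data sets that is PSPACE-hard to recognize. The lower bounds use only the monotonicity and additive form of the layers, so changing the activation function or the step size does not avoid them. We have not optimized the constants $52$ and $85$, and our results do not determine the exact minimum width or cover small $n$.
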